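# Nonrandomized confidence intervals for extreme quantiles from a fixed number of order statistics, exact for all generalized Pareto laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for an extreme quantile usually reach their level only in the limit, through a consistent estimator of the extreme value index. We show that no such estimator is needed. For every sample size $n\ge 10$, every quantile level and every confidence level, we construct from the seven largest observations a bounded, nonrandomized, affine equivariant interval whose two tail errors are exactly nominal under every generalized Pareto law. The location, the scale and the index are unknown, and the index may be any real number. For levels $\beta_n\sim c/n$, the coverage of these intervals converges to the nominal one in every maximum domain of attraction, with no second-order condition.

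For the same levels, a larger but still fixed number of order statistics lets an exact interval imitate any valid translation equivariant interval that uses the true index and scale and depends continuously on the index. The imitation holds to any prescribed accuracy on a compact set of indices. Letting this number grow, we obtain exact intervals which, under generalized Pareto laws with index below $-1/2$, are asymptotically equivalent to Pitman's optimal limits for known index and scale. These are existence results, and the endpoints are irregular functions of the data.

**Keywords:** Extreme quantile; exact confidence interval; maximum domain of attraction; ancillary statistic.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a real random variable with survival function $\bar F$. Its quantile of level $\beta\in(0,1)$ is $Q(\beta)=\inf\{x:\bar F(x)\le\beta\}$. We write $X_{(1)}\ge X_{(2)}\ge\cdots$ for the observations in decreasing order.

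When $n\beta_n\to c\in(0,\infty)$, the quantile $Q(\beta_n)$ lies at the edge of the data or beyond it, and inference requires an assumption on the tail. The usual assumption is that the law belongs to a maximum domain of attraction (MDA). With $g_\xi(x)=\int_0^xe^{\xi t}dt$, this means that for some $\xi\in\mathbb R$ and some positive function $a$,

$$\lim_{u\to0}\frac{Q(tu)-Q(u)}{a(1/u)}=g_\xi(-\ln t),\qquad t>0. \tag{1}$$

The model cases are the generalized Pareto (GP) laws

$$Q(u)=\mu+\sigma g_\xi(-\ln u),\qquad \mu\in\mathbb R,\ \sigma>0,\ \xi\in\mathbb R, \tag{2}$$

for which $a(n)=\sigma n^\xi$.

Gardes, Maistre and Podgorny [8] build a confidence interval for $Q(\beta_n)$ by multiplying two extreme order statistics by extrapolation factors. Their work extends the heavy-tailed constructions of [4, 7]. With the true factors, the interval has exactly the nominal coverage for every $n$, by the distribution-free argument of Thompson [21]. With estimated factors the coverage is only asymptotic. Their result for the moment estimator needs an intermediate sequence, a second-order condition and $\xi>-1/2$. This paper asks whether exactness can be kept when the factors are unknown, for all real $\xi$ at once, and without an intermediate sequence.

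Several partial answers are known. Self-normalization gives a limit law that depends only on $\xi$, and this law can be estimated from a growing number of order statistics [5, 6]. Müller and Wang [17] use a fixed number of order statistics. They calibrate their intervals numerically so that the limiting coverage is at least nominal over a bounded range of $\xi$. Within model (2), fiducial intervals [22] and higher-order likelihood intervals [3] are approximate, as are the probability-matching predictors of McRobie [16].

The difficulty is that no transformation group of the model removes $\xi$. The situation resembles the Behrens–Fisher problem, for which Linnik [14] studied the existence of exact nonrandomized procedures. We know of no published exact solution for GP quantiles beyond the range of distribution-free bounds.

The paper has the following plan. In Section 2 we construct an exact interval from seven order statistics. In Section 3 we show that exact intervals can imitate intervals that use the true index and scale. We apply this to the extrapolation factors of [8] and to optimal inference when $\xi<-1/2$. The proofs are given in Section 4.

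## 2 Construction of the confidence interval

Fix a confidence level $\gamma\in(0,1)$, and put $\alpha=(1-\gamma)/2$, $p_L=\alpha$ and $p_R=1-\alpha$. The symbol $\bullet$ stands for $L$ or $R$.

**Definition 1** *A $k$-interval is a pair $L\le R$ of finite measurable functions of $X_{(1)},\dots,X_{(k)}$, equivariant under increasing affine maps. It is exact for $Q(\beta)$ if, under every GP law,*

$$\mathbb P(L\le Q(\beta))=\mathbb P(R\ge Q(\beta))=\frac{1+\gamma}2 .$$

A $k$-interval may depend on $n$, $\beta$ and $\gamma$. It uses neither external randomization nor the order in which the data were collected. Ties have probability zero under (2) and vanishing probability under (1), so we disregard them.

The construction rests on two properties of GP samples. The first concerns the statistic

$$S=\ln\frac{(X_{(1)}-X_{(2)})^2}{(X_{(1)}-X_{(3)})(X_{(2)}-X_{(3)})}.$$

It is known to be unbiased for $\xi$; see McRobie [15] and Oorschot, Segers and Zhou [18]. We need its whole law.

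**Proposition 1** *Under a GP law, $S$ is independent of $(X_{(i)})_{i\ge3}$ and*

$$\mathbb E e^{isS}=\frac{\varphi(s)}{1-is\xi},\qquad \varphi(s)=\frac{\Gamma(1+2is)\Gamma(1-is)}{\Gamma(1+is)}.$$

*Thus $S$ is distributed as $S_0+\xi A$, where $A$ is standard exponential and $S_0$ is an independent centered variable whose law is free of all parameters.*

Finding an unbiased estimator of a given function of $\xi$ therefore amounts to a Laplace inversion followed by a deconvolution.

The second property is that five consecutive order statistics contain an exactly uniform random variable.

**Proposition 2** *There is an affine invariant function $\mathsf v$ of five ordered variables, continuous almost everywhere, with the following property. For every GP law and all $i$, $n$ with $1\le i\le n-4$, the variable $V=\mathsf v(X_{(i)},\dots,X_{(i+4)})$ is uniform on $(0,1)$. It is independent of the family of all order statistics other than $X_{(i+1)},X_{(i+2)},X_{(i+3)}$.*

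Hence every randomized procedure based on the $k$ largest observations has a nonrandomized copy based on the $k+4$ largest. The proof uses a wave equation satisfied by all GP likelihoods. Using differential operators to produce similar tests goes back to Wijsman [23]. The iteration that removes the randomization is of the convex integration type [9].

We now describe the right bound when $X_{(3)}$ is too small to serve. Consider

$$R=X_{(7)}+(X_{(3)}-X_{(7)})Z,$$

where $Z$ has the Pareto law $\mathbb P(Z>z)=z^{-\varepsilon}$, $z\ge1$. Extrapolating in this way increases the coverage by

$$F_\varepsilon(\xi)=\mathbb E\left[\left(\frac{X_{(3)}-X_{(7)}}{Q(\beta)-X_{(7)}}\right)^{\varepsilon};\ X_{(3)}<Q(\beta)\right].$$

Suppose that the exponent $\varepsilon_l$ is used with probability $h_l(S)$, and that $Z=1$ otherwise. The gain is then $\sum_l\mathbb E[h_l(S)]F_{\varepsilon_l}(\xi)$. Proposition 1 lets us choose the $h_l$ so that this sum is a prescribed constant. Proposition 2, applied to $X_{(3)},\dots,X_{(7)}$, supplies the random draw of $Z$.

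**Theorem 1**

*i) For every $n\ge10$ and all $\beta,\gamma\in(0,1)$, there is an exact $7$-interval for $Q(\beta)$.*

*ii) If $n\beta_n\to c\in(0,\infty)$, the exact $7$-intervals $[L_n,R_n]$ for $Q(\beta_n)$ can be chosen so that, for every law satisfying (1), whatever $\xi\in\mathbb R$,*

$$\mathbb P(L_n\le Q(\beta_n))\to\frac{1+\gamma}2,\qquad \mathbb P(R_n\ge Q(\beta_n))\to\frac{1+\gamma}2,\qquad R_n-L_n=O_{\mathbb P}(a(n)).$$

Part ii) holds although no affine invariant function of seven order statistics estimates $\xi$ consistently.

Suppose that the law coincides with a GP law only above a threshold $u<Q(\beta)$. Coupling the two samples shows that each tail error is then within $\mathbb P(X_{(7)}\le u)$ of $\alpha$. For fixed $u$ this is exponentially small in $n$.

Two order statistics are not enough in general. On the event $X_{(1)}<Q(\beta)$, the ratio $(Q(\beta)-X_{(1)})/(X_{(1)}-X_{(2)})$ tends to infinity as $\xi\to\infty$. An exact $2$-interval therefore requires $1-(1-\beta)^n\ge(1+\gamma)/2$. We do not know the smallest number that always suffices.

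## 3 Exact versions of oracle intervals

The interval of Theorem 1 can be very wide. We now show that width is not a consequence of exactness. Throughout this section, $n\beta_n\to c\in(0,\infty)$.

### 3.1 General result

Let $T_1<T_2<\cdots$ be the points of a unit Poisson process. We realize the sample as $X_{(i)}=Q(U_i)$ with $U_i=T_i/T_{n+1}$. For any quantity $B_n$, put $\widetilde B_n=(B_n-Q(1/n))/a(n)$. The convergence in (1) is locally uniform, so almost surely

$$\widetilde X_{(i)}\to Y_i:=g_\xi(-\ln T_i),\qquad \widetilde Q(\beta_n)\to q_\xi:=g_\xi(-\ln c). \tag{3}$$

**Definition 2** *An oracle interval on an open set $\Xi\subset\mathbb R$ is a family of finite random variables $L_\xi\le R_\xi$, $\xi\in\Xi$, such that:*

*(a) $L_\xi-Y_1$ and $R_\xi-Y_1$ are measurable functions of the spacings $(Y_i-Y_{i+1})_{i\ge1}$;*

*(b) $\xi\mapsto(L_\xi,R_\xi)$ is continuous in probability;*

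*(c) $\mathbb P(L_\xi>q_\xi)=p_L$ and $\mathbb P(R_\xi>q_\xi)=p_R$, and neither variable has an atom at $q_\xi$.*

The oracle knows the index and the scale, and it may use infinitely many order statistics. Only the location is hidden from it.

**Theorem 2** *Consider an oracle interval on $\Xi$, a compact set $K\subset\Xi$ and $\delta\in(0,1)$. There are an integer $k$ and, for all large $n$, exact $k$-intervals $[L_n,R_n]$ for $Q(\beta_n)$ such that*

$$\limsup_{n\to\infty}\mathbb P\big(|\widetilde L_n-L_\xi|+|\widetilde R_n-R_\xi|>\delta\big)\le\delta \tag{4}$$

*for every law satisfying (1) with $\xi\in K$. Over the GP laws with $\xi\in K$, (4) holds uniformly. The conclusions of Theorem 1 ii) hold for every law satisfying (1), with any $\xi\in\mathbb R$.*

Only the approximation (4) is restricted to $K$. Exactness holds for all real $\xi$.

### 3.2 Application: the extrapolation factors

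Fix two ranks $i_L$ and $i_R$. Let $\mathbf a_{n,\bullet}$ and $b_\bullet$ be defined by

$$\mathbb P(U_{i_\bullet}\le\mathbf a_{n,\bullet})=\mathbb P(T_{i_\bullet}\le b_\bullet)=p_\bullet .$$

The extrapolation factors of [8] are $t_{n,\bullet}=Q(\beta_n)/Q(\mathbf a_{n,\bullet})$. We assume that $i_L\ge i_R$ and $b_L\le b_R$. This holds for the choice $(i_L,i_R)=(4,1)$, $\gamma=0.95$ made there.

**Corollary 1** *Let $k_n\to\infty$ with $k_n\le n$. There are functions $\widehat t_{n,L},\widehat t_{n,R}$ of the $k_n$ largest observations and an integer $n_0$ such that the following holds under every GP law on $(0,\infty)$. For $n\ge n_0$, both tail errors of $[\widehat t_{n,L}X_{(i_L)},\widehat t_{n,R}X_{(i_R)}]$ are exactly $\alpha$, and*

$$\frac{\widehat t_{n,\bullet}}{t_{n,\bullet}}-1=o_{\mathbb P}\left(\frac{a(n)}{Q(1/n)}\right).$$

This is the rate required in [8, Theorem 1]. It is obtained here for every $\xi$, including $\xi\le-1/2$, together with exact coverage.

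### 3.3 Application: optimal limits when $\xi<-1/2$

Suppose that $\xi$ and $\sigma$ are known in (2) and that the $\lfloor n/2\rfloor$ largest observations are available. Pitman's limits $L_n^*$ and $R_n^*$ [19] are the posterior quantiles of $Q(\beta_n)$, of orders $p_L$ and $p_R$, under a flat prior on $\mu$. They have exact coverage. They also minimize the expected check losses of orders $p_L$ and $p_R$ among all translation equivariant limits based on these observations. Their asymptotic theory in non-regular models is classical [12]; see also [11] for endpoint estimation.

**Corollary 2** *Let $k_n\to\infty$ with $k_n\le n$. For all large $n$ there are exact $k_n$-intervals $[L_n,R_n]$ for $Q(\beta_n)$ such that:*

*i) under every GP law with $\xi<-1/2$, $\ |L_n-L_n^*|+|R_n-R_n^*|=o_{\mathbb P}(a(n))$, while $(R_n^*-L_n^*)/a(n)$ converges in distribution to a positive random variable;*

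*ii) under every GP law with $\xi>-1/2$, $\ R_n-L_n=o_{\mathbb P}(a(n))$.*

When $\xi<-1/2$, a single nonrandomized interval is thus exact and, to first order, as good as if the index and the scale were known.

These results have limits. We give no bound on $k$ in Theorem 2. We do not claim the maximum likelihood rate when $\xi>-1/2$, nor optimality at $\xi=-1/2$. The function $\mathsf v$ oscillates rapidly, so the intervals are not proposed for routine use.

## 4 Proofs

The letter $C$ denotes a finite constant that may change from line to line.

### 4.1 Preliminary results

**Proof of Proposition 1** – Given $(X_{(i)})_{i\ge3}$, the two excesses over $X_{(3)}$ are distributed, up to order and a common factor, as $g_\xi(A_1)$ and $g_\xi(A_2)$. Here $A_1,A_2$ are independent standard exponentials. This proves the independence.

Selberg's integral [1, Theorem 8.1.1] states that, for $\operatorname{Re}u>0$, $\operatorname{Re}v>0$ and $z=is$,

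$$\iint_{(0,1)^2}(x_1x_2)^{u-1}\{(1-x_1)(1-x_2)\}^{v-1}|x_1-x_2|^{2z}dx=\frac{\Gamma(u)\Gamma(v)\Gamma(u+z)\Gamma(v+z)\Gamma(1+2z)}{\Gamma(u+v+z)\Gamma(u+v+2z)\Gamma(1+z)}.$$

For $u=1-z$ the right side equals $\varphi(s)/\{v(v+z)\}$.

Let $\xi\ne0$ and $b=1/|\xi|$. The variables $x_i=1-e^{-|\xi|A_i}$ have density $b(1-x)^{b-1}$. If $\xi<0$, then $e^S=(x_1-x_2)^2/(x_1x_2)$, and we take $v=b$. If $\xi>0$, then $e^S=(x_1-x_2)^2/\{x_1x_2(1-x_1)(1-x_2)\}$, and we take $v=b-z$. In both cases $b^2/\{v(v+z)\}=1/(1-\xi z)$. The case $\xi=0$ follows by continuity. Finally, $\varphi'(0)=0$. $\square$

We record that $S_0$ has moments of all orders, that $\varphi'/\varphi$ is bounded, and that

$$|\varphi(s)|^2=\frac{2\pi s}{\sinh 2\pi s}\ge e^{-2\pi|s|}.$$

**Proof of Proposition 2** – Condition on the other order statistics, and map $[X_{(i+4)},X_{(i)}]$ affinely onto $[0,1]$. The three inner points $y_1>y_2>y_3$ then have a density proportional to $\prod_l(1+\theta y_l)^\lambda$ with $\theta>-1$, or to $\exp(\lambda\sum_ly_l)$.

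Take the elementary symmetric polynomials $(e_1,e_2,e_3)$ of the $y_l$ as coordinates. They range over a bounded open set $\Omega$, and $dy=W\,de$ with $W$ smooth and positive. The density $p$ is a smooth function of $\theta e_1+\theta^2e_2+\theta^3e_3$, or of $e_1$. In either case,

$$\Box p=0,\qquad \Box:=\partial_1\partial_3-\partial_2^2 .$$

*Claim.* Every open set $O\subset\Omega$ contains disjoint open sets $O_0$ and $O_1$, whose union has full measure in $O$, such that $\int_{O_0}pW=\int_{O_1}pW$ for all these densities $p$.

Call $\phi:O\to[0,1]$ admissible if two conditions hold. First, $\int_O\phi pW=\frac12\int_OpW$ for all $p$. Second, up to a null set, $O$ is a disjoint union of open sets $O_0$, $O_1$ and $O_*$, with $\phi=0$ on $O_0$, $\phi=1$ on $O_1$, and $\phi$ smooth with values in $(0,1)$ on $O_*$.

The constant $1/2$ is admissible. We show that an admissible $\phi$ can be modified on $O_*$ so that the measure of $O_*$ shrinks by a fixed factor. Iteration and dominated convergence then prove the claim.

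Cover at least half of $O_*$, in measure, by finitely many small closed cubes contained in $O_*$ and having disjoint interiors. On each cube, after exchanging $\phi$ and $1-\phi$ if necessary, we may assume that $\phi\ge1/3$ and that $f=(1-\phi)W$ satisfies $\max f\le2\min f$.

Fix one cube. Let $\chi(e_2)\in[0,1]$ be smooth and compactly supported inside its $e_2$-side, with $\{\chi=1\}$ an interval of half the length of that side. Put $F=\chi f$. Divide the $(e_1,e_3)$-face into squares of side $10h$. Consider the column over one square, with its corner translated to the origin. For $0\le e_1,e_3\le h$, define

$$u_0(e)=\frac1\pi\int_0^{e_1}\!\!\int_0^{e_3}\!\!\int_0^\pi F\big(x,\ e_2+2\sqrt{(e_1-x)(e_3-y)}\cos t,\ y\big)\,dt\,dy\,dx .$$

The inner integral is even in the square root, so $u_0$ is smooth. After a Fourier transform in $e_2$, the kernel becomes $\sum_m(-\omega^2xy)^m/m!^2$. This kernel equals $1$ on the axes, and $\partial_x\partial_y$ multiplies it by $-\omega^2$. Hence $\Box u_0=F$. Moreover, $u_0=0$ when $e_1e_3=0$, and $|\partial_2^2u_0|\le Ch^2$. For small $h$, the $e_2$-support of $u_0$ stays inside the cube.

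Let $\tau$ be piecewise linear with $\tau(0)=0$, $\tau(h)=h$ and $\tau(10h)=0$. Put $u(e)=u_0(\tau(e_1),e_2,\tau(e_3))$ in the column, and $u=0$ outside. The function $\partial_3u$ is Lipschitz in $e_1$ on the whole line. Therefore the distribution $\Box u$ is the bounded function

$$\Box u=\tau'(e_1)\tau'(e_3)\,F+\{\tau'(e_1)\tau'(e_3)-1\}\,\partial_2^2u_0 ,$$

where $F$ and $\partial_2^2u_0$ are evaluated at $(\tau(e_1),e_2,\tau(e_3))$. Since $u$ has compact support, $\int p\,\Box u=\int u\,\Box p=0$.

Replace $\phi$ by $\phi+\Box u/W$. Over $(0,h)^2$ the new function is $\phi+\chi(1-\phi)$. It equals $1$ where $\chi=1$ and lies in $(0,1)$ elsewhere. On the rest of the column, for small $h$,

$$|\Box u|\le\tfrac19\max f+Ch^2<f/2\le\min(\phi,1-\phi)W .$$

There the new function is piecewise smooth with values in $(0,1)$. Doing this in every column of every cube removes at least $1/400$ of the measure of $O_*$. The claim follows.

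Applying the claim repeatedly gives nested open sets $O_w$, indexed by binary words $w$. A word of length $m$ has probability $2^{-m}$ under every $p$. Almost every point determines an infinite word, and we let $\mathsf v$ be the number with these binary digits. If the word of a point stops at $w$, we let $\mathsf v$ be the midpoint of the dyadic interval of $w$. Then $\mathsf v$ is continuous almost everywhere. Its conditional law given the other order statistics is uniform. $\square$

From now on, $S,S_1,S_2,\dots$ are independent and have the law of Proposition 1. An *estimator* of a function $G$ is a bounded continuous function $h$ such that $\mathbb Eh(S_1,\dots,S_m)=G(\xi)$ for all real $\xi$. A product of estimators, evaluated on disjoint copies of $S$, estimates the product of the functions.

Write $\mathrm D=\xi\,d/d\xi$. Let $\mathcal M$ be the set of real continuous functions $G$ on $\mathbb R$ that extend holomorphically to $\{\operatorname{Re}\xi\ne0\}$, in such a way that $G$ and $\mathrm DG$ have continuous boundary values on $i\mathbb R\setminus\{0\}$ from each side. Let $J_G(s)$ be the right boundary value of $G$ minus the left one at the point $1/(is)$. Then $J_{\mathrm DG}=-sJ_G'$.

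A *weight* is a bounded function $\omega>0$ on $[0,\infty)$ such that

$$|\ln\omega(x)-\ln\omega(y)|\le\tfrac12|\ln(1+x)-\ln(1+y)|.$$

Put

$$\|G\|_\omega=\sup_{\operatorname{Re}\xi\neq0}\frac{|G(\xi)|+|\mathrm DG(\xi)|}{\omega(|\xi|)}+\sup_{|s|\ge1}\frac{e^{4|s|}\{|J_G(s)|+|J_{\mathrm DG}(s)|\}}{\omega(0)},$$

and write $\|G\|$ when $\omega=1$. The Leibniz rule gives

$$\|G_1G_2\|_\omega\le C\|G_1\|_\omega\|G_2\|,\qquad \|G/(1+G)\|\le C\|G\|\quad\text{if }\|G\|\le\tfrac12. \tag{5}$$

**Lemma 1** *If $G\in\mathcal M$ and $\|G\|_\omega<\infty$, then $G$ has an estimator $h$ of one variable with $|h(x)|\le C\|G\|_\omega\,\omega(|x|)$. The map $G\mapsto h$ is linear, and $C$ is absolute.*

**Proof** – The first step is an inversion argument of Prüss; see [2, Section 2.5] and [20]. Assume that $\|G\|_\omega=1$, and put $\Phi(\lambda)=G(1/\lambda)/\lambda$. Then $|\Phi'(\lambda)|\le\omega(1/|\lambda|)|\lambda|^{-2}$. For $x>0$, define

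$$H(x)=-\frac1{2\pi ix}\int_{\operatorname{Re}\lambda=d}\Phi'(\lambda)e^{\lambda x}d\lambda .$$

This does not depend on $d>0$. For $d=1/x$ we have $\omega(1/|\lambda|)\le\omega(x)(x|\lambda|)^{1/2}$ on the line of integration, so $|H(x)|\le C\omega(x)$.

By Fourier inversion, $xH(x)$ has Laplace transform $-\Phi'$. Hence $H$ has Laplace transform $\Phi$. Define $H$ on $x<0$ in the same way from $G(-\,\cdot)$. Then $G(\xi)=\mathbb EH(\xi A)$ for real $\xi\ne0$.

The Fourier transform of $H(x)e^{-d|x|}$ is $\Phi(d+is)-\Phi(-d+is)$. Letting $d\to0$ shows that $\widehat H(s)=J_G(s)/(is)$ on $s\ne0$, in the sense of distributions.

Let $\chi$ be smooth, even, compactly supported and equal to $1$ on $[-1,1]$. Let $\psi$ be the Schwartz function with $\widehat\psi=\chi/\varphi$, and put

$$h(x)=H*\psi(x)+\frac1{2\pi}\int\frac{(1-\chi(s))J_G(s)}{is\,\varphi(s)}e^{isx}ds .$$

The first term is bounded by $C\omega(|x|)$. In the second, the coefficient of $e^{isx}$ and its derivative are bounded by $C\omega(0)e^{-(4-\pi)|s|}$. The second term is therefore at most $C\omega(0)/(1+|x|)\le C\omega(|x|)$.

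By construction, $\mathbb Eh(x+S_0)=H(x)$ almost everywhere. Proposition 1 gives $\mathbb Eh(S)=G(\xi)$ for $\xi\ne0$, and the case $\xi=0$ follows by continuity. $\square$

A *configuration* of size $j$ and density $f$ is a random vector $x=(x_1>\dots>x_j)$ such that $x_j$ has density $f$, and $(x_i-x_j)_{i<j}$ is an independent ordered sample of standard exponentials. Under a GP law,

$$X_{(i)}=Q(\beta)+\sigma\beta^{-\xi}g_\xi(x_i),\qquad x_i=\ln(\beta/U_i),\qquad f(t)\propto e^{-jt}(1-\beta e^{-t})_+^{n-j}. \tag{6}$$

For $f\in C^N$, put $[f]_N=\sum_{i\le N}\int|f^{(i)}(t)|e^{|t|}dt$. If $j\ge2$ and $n\beta_n\to c$, dominated convergence shows that the density in (6) converges in each of these norms to $f_{j,c}(t)\propto\exp(-jt-ce^{-t})$.

We also put

$$|x|=\max(x_1,0)-\min(x_j,0),\qquad w(x)=1+|x|+\sum_{i<j}|\ln(x_i-x_{i+1})|,\qquad \kappa=\frac{|\xi|}{|\operatorname{Re}\xi|}.$$

**Lemma 2** *Let $N\ge1$ be an integer and let $M$ be a nondecreasing function. Suppose that $\Psi(\cdot,x)$ is real on $\mathbb R$ and holomorphic outside $\{iy:y\in\mathbb R,\ |y||x|\ge2\pi\}$. Suppose also that*

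$$\Psi(t\xi,x)=\Psi(\xi,tx)\quad(t>0),\qquad |\Psi(\xi,x)|\le M(|\xi|)\,w(x)\,\kappa^{N-1/2}.$$

*If $[f]_{N+1}<\infty$, then $G(\xi)=\mathbb E\Psi(\xi,x)$ belongs to $\mathcal M$, and for $|s|\geq 1$*

$$|G(\xi)|+|\mathrm DG(\xi)|\le CM(|\xi|)[f]_{N+1},\qquad |J_G(s)|+|J_{\mathrm DG}(s)|\le CM(1)[f]_{N+1}e^{-4|s|}.$$

*Here $C$ depends only on $j$ and $N$. The function $G$ is linear in $f$, and the bounds also hold for signed $f$.*

**Proof** – The density of $x$ is $\bar f(x)=(j-1)!f(x_j)\exp\{-\sum_{i<j}(x_i-x_j)\}$. Let $\mathcal E\bar f=-\operatorname{div}(x\bar f)$. Since $|x|\le x_1-x_j+|x_j|$,

$$\int|\mathcal E^i\bar f|\,w(x)\,e^{0.7|x|}dx\le C[f]_{N+1},\qquad i\le N+1. \tag{7}$$

By homogeneity, $G(t\xi)=\int\Psi(\xi,x)t^{-j}\bar f(x/t)dx$. Differentiating in $t$ gives $\mathrm D^iG=\int\Psi\,\mathcal E^i\bar f\,dx$. Thus

$$|\mathrm D^iG|\le CM(|\xi|)[f]_{N+1}\,\kappa^{N-1/2},\qquad i\le N+1 .$$

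On a circle $\xi=re^{i\theta}$ we have $d/d\theta=i\mathrm D$ and $\kappa=1/|\cos\theta|$. Each integration in $\theta$, starting from the real axis, lowers the power of $\kappa$ by one. After $N$ integrations, $\mathrm DG$ obeys the stated bound and is continuous up to the imaginary axis. The same then holds for $G$.

Now fix $s$ with $|s|\ge1$. Let $\vartheta$ be smooth, equal to $0$ on $[0,6]$ and to $1$ on $[6.2,\infty)$. Split $\bar f$ into $\bar f(x)\vartheta(|x|/|s|)$ and a remainder.

The remainder contributes a function that is holomorphic near $1/(is)$, because $6.2<2\pi$. The bound on $\Psi$ needed across the axis follows from the mean value inequality for $\ln|\Psi|$. So the remainder has no jump at that point.

By (7) and the first part of the proof, the other piece contributes at most $CM(1)[f]_{N+1}e^{-4.2|s|}$ to $G$ and to $\mathrm DG$ there. $\square$

We apply Lemma 2 to the ratios $\rho_\xi(b,b')=g_\xi(b)/g_\xi(b')$, where $0<b<b'$. For $x<y<z$,

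$$\frac{g_\xi(y)-g_\xi(x)}{g_\xi(z)-g_\xi(x)}=\rho_\xi(y-x,z-x),\qquad \frac{g_\xi(z)-g_\xi(y)}{g_\xi(z)-g_\xi(x)}=\rho_{-\xi}(z-y,z-x). \tag{8}$$

The function $\ln\rho_\xi$ is holomorphic outside $\{iy:|y|b'\ge2\pi\}$. For $\operatorname{Re}\xi<0$ we have $\rho_\xi=(1-e^{\xi b})/(1-e^{\xi b'})$, and in general $\rho_\xi=e^{-\xi(b'-b)}\rho_{-\xi}$. For $\operatorname{Re}\xi<0$ we also have

$$\frac{\min(1,|\xi|b)}{2\kappa}\le|1-e^{\xi b}|\le2\min(1,|\xi|b).$$

Consequently, in both half-planes,

$$|\rho_\xi|\le4\kappa,\qquad |\ln\rho_\xi|\le|\xi|b'+\ln(b'/b)+\ln(4\kappa)+\pi. \tag{9}$$

The next lemma is a finite-sample relative of the Bernoulli factory of Keane and O'Brien [13].

**Lemma 3** *Suppose that $G$ has an estimator that vanishes at infinity, and that $\sup_{\mathbb R}|G|<\varepsilon$. Then $G$ has an estimator, possibly with more variables, that is bounded by $\varepsilon$.*

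**Proof** – Put $r_s=1/(1-is\xi)$. The statistic $e^{iS}/\varphi(1)$ estimates $r_1$. Hence $u=|\varphi(1)|\,\xi/(1+\xi^2)$ has a real estimator bounded by $1$.

For $s\notin\{0,\pm1\}$, put $v=|\varphi(1)|\,s/(s^2-1)$ and $P_s=(1+ivu)/(1+v^2)$. Then $P_s$ has an estimator bounded by $(1+v^2)^{-1/2}<1$. A direct computation gives

$$(1-P_s)r_s=\frac{v^2}{1+v^2}\,\frac{1+i\xi/s}{1+\xi^2}.$$

So, for every $N$, the function $(1-P_s^N)r_s$ is a polynomial in $\operatorname{Re}r_1$ and $\operatorname{Im}r_1$.

The given estimator is a uniform limit of Fourier transforms of integrable functions with compact support in $(\mathbb R\setminus\{0,\pm1\})^m$. The mean of such a transform is an integral of products $\prod_l\varphi(s_l)r_{s_l}$. Replace each $r_{s_l}$ by $(1-P_{s_l}^N)r_{s_l}$. The resulting change has an estimator that tends uniformly to $0$ as $N\to\infty$.

For any $\varepsilon_1>0$, we can therefore write $G=\Pi(r_1)+G_1$. Here $\Pi$ is a real polynomial on $\mathbb C=\mathbb R^2$, and $G_1$ has an estimator bounded by $\varepsilon_1$.

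The closure of the range of $r_1$ is the circle $|z|^2=\operatorname{Re}z$. On this circle, $|\Pi|\le\sup|G|+\varepsilon_1$. Multiply $\Pi$ by a high power of $1-(|z|^2-\operatorname{Re}z)^2/C$, with $C$ large. This leaves $\Pi(r_1)$ unchanged and gives $|\Pi|\le\sup|G|+2\varepsilon_1$ on the disc $|z|\le1/|\varphi(1)|$.

Finally, estimate $\Pi(r_1)$ by the U-statistic built from $m'$ copies of $e^{iS}/\varphi(1)$. It differs from the value of $\Pi$ at their average by $O(1/m')$, uniformly in the data. Taking $\varepsilon_1$ small and $m'$ large concludes the proof. $\square$

**Lemma 4** *Let $x$ be a configuration of size $7$ with $[f]_2<\infty$. Assume that $p_+=\mathbb P(x_3<0)$ and $p_-=\mathbb P(x_7>0)$ are positive, and let $\alpha_0\in(0,1/2)$. There are probability measures $\nu_p(s,\cdot)$ on $\mathbb R$, for $p\in[\alpha_0,1-\alpha_0]$ and $s\in\mathbb R$, with the following properties.*

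*i) Put $y_i=g_\xi(x_i)$, compute $S$ from $y_1,y_2,y_3$, and draw $Z$ from $\nu_p(S,\cdot)$. Then $\mathbb P(y_7+(y_3-y_7)Z>0)=p$ for all real $\xi$.*

*ii) The measures are stochastically nondecreasing in $p$, and continuous in $(p,s)$ in total variation.*

*iii) They can be chosen for all densities in a $[\,\cdot\,]_2$-neighborhood of $f$ so as to depend continuously on the density, in total variation and uniformly in $(p,s)$.*

**Proof** – *Step 1: coverage gains.* For $0<\varepsilon\le1/4$, put

$$F^+_\varepsilon(\xi)=\mathbb E[\rho_\xi(x_3-x_7,-x_7)^\varepsilon;\ x_3<0],\qquad F^-_\varepsilon(\xi)=\mathbb E[\rho_{-\xi}(x_3-x_7,x_3)^\varepsilon;\ x_7>0].$$

By (9), $|\rho^\varepsilon-1|\le C\min\{1,\varepsilon(1+|\xi|)\}\,w(x)\,\kappa^{1/2}$. So Lemma 2 applies to $F^\pm_\varepsilon-p_\pm$, with $N=1$ and $M(r)=C\min\{1,\varepsilon(1+r)\}$.

*Step 2: a first choice of weights.* Let $(\theta_m)_{m\ge0}$ be a smooth partition of unity on $\mathbb R$. We require that $\theta_m$ is supported in $\{2^{m-1}\le1+|x|\le2^{m+2}\}$ and that $|\theta_m^{(i)}|\le C_i2^{-im}$. Let $\bar\theta_m$ be the convolution of $\theta_m$ with the standard normal density. Put $t_l(r)=(1+r)2^{-l}$ and

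$$\omega_l=\min(t_l,1/t_l)^{1/2},\qquad \chi_l=\sum_{m\ge0}\frac{2^{-|l-m|/2}}{\sum_{i\ge0}2^{-|i-m|/2}}\,\bar\theta_m,\qquad \pi_l(\xi)=\mathbb E\chi_l(S).$$

Each $\omega_l$ is a weight. We have $\sum_l\chi_l=1$ and $\omega_l(|x|)\le C\chi_l(x)$. We claim that

$$\|\pi_l\|_{\omega_l}\le C\quad\text{for all }l. \tag{10}$$

Let $H_m(x)=\mathbb E\bar\theta_m(x+S_0)$. For $\operatorname{Re}\xi>0$, the function $\mathbb E\bar\theta_m(S)$ and its image under $\mathrm D$ both have the form $\xi^{-1}\int_0^\infty H(x)e^{-x/\xi}dx$, with $H=H_m$ and $H=xH_m'$ respectively. In both cases,

$$\|H\|_{L^1}\le C2^m,\qquad |H(0)|+\|H''\|_{L^1}\le C2^{-m}.$$

The transform is at most $\|H\|_{L^1}/|\xi|$. After two integrations by parts, it is also at most $|H(0)|+2|\xi|\|H''\|_{L^1}$. Hence it is bounded by $C\min(t_m,1/t_m)$, evaluated at $|\xi|$. The left half-plane is treated in the same way.

The jump of $\mathbb E\bar\theta_m(S)$ is $is\,\widehat\theta_m(s)\varphi(s)e^{-s^2/2}$, and $|\widehat\theta_m|+|\widehat\theta_m'|\le C2^{-m}$ for $|s|\ge1$. Summing these bounds over $m$ proves (10).

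*Step 3: correction of the weights.* Let $\varepsilon_l=\eta2^{-l}$ with $0<\eta\le1/4$, and put

$$\Delta^\pm=\sum_l\pi_l\,(F^\pm_{\varepsilon_l}-p_\pm).$$

We have $\sum_l\omega_l\min(1,\eta t_l)\le\eta^{1/4}\sum_l\omega_lt_l^{1/4}\le C\eta^{1/4}$. Step 1 and (10) therefore give $\|\Delta^\pm\|\le C\eta^{1/4}[f]_2$.

By (5), the norm of $G^\pm=p_\pm/(p_\pm+\Delta^\pm)-1$ tends to $0$ with $\eta$. Fix $\eta$ so small that, by (5), (10) and Lemma 1, each $\pi_lG^\pm$ has an estimator bounded pointwise by $\alpha_0\chi_l$. Let $h_l^\pm$ be the sum of $\chi_l$ and this estimator. Then $h^\pm_l\ge0$ and $\sum_lh_l^\pm\le1+\alpha_0$. For all real $\xi$,

$$\sum_l\mathbb E[h_l^\pm(S)]\,F^\pm_{\varepsilon_l}(\xi)=\frac{p_\pm}{p_\pm+\Delta^\pm}\sum_l\pi_lF^\pm_{\varepsilon_l}=p_\pm. \tag{11}$$

*Step 4: the measures.* Let $Z_l$ have the Pareto law with exponent $\varepsilon_l$. There are three cases.

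- If $p_-\le p\le1-p_+$, take $Z=1$ with probability $(p-p_-)/(1-p_+-p_-)$, and $Z=0$ otherwise.
- If $p>1-p_+$, put $t=1-(1-p)/p_+$. Take $Z=Z_l$ with probability $t\,h_l^+(s)$, and $Z=1$ otherwise.
- If $p<p_-$, put $t=1-p/p_-$. Take $Z=1-Z_l$ with probability $t\,h_l^-(s)$, and $Z=0$ otherwise.

These are probability measures, because $t\le1-\alpha_0$. Property i) is clear in the first case. In the other two cases we use (8), (11) and the independence of $S$ and $(x_3,x_7)$. The probability in i) is then $1-p_++tp_+=p$ in the second case, and $p_--tp_-=p$ in the third.

Property ii) follows from the formulas. For iii), the same $\eta$ works throughout a neighborhood of $f$. The functions $\Delta^\pm$ are linear in $f$, so (5) and Lemma 1 show that $h_l^\pm/\chi_l$ depends continuously on $f$, uniformly in $l$ and $s$. $\square$

We say that functions $\psi_n$ *converge regularly* to a finite function $\psi$ if, for Lebesgue almost every $z$, we have $\psi_n(z_n)\to\psi(z)$ whenever $z_n\to z$.

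**Lemma 5** *Let $I$ be a finite set of ranks. Let $V$ be computed from five consecutive order statistics of fixed ranks, the three inner ranks lying outside $I$. Let $B_n=\psi_n((X_{(i)})_{i\in I},V)$, where the $\psi_n$ are affine equivariant in their first argument and converge regularly. Assume (1) and $n\beta_n\to c\in(0,\infty)$. Then $\widetilde B_n$ converges almost surely, and $\mathbb P(B_n>Q(\beta_n))$ and $\mathbb P(B_n\ge Q(\beta_n))$ converge to a common limit. Both limits depend on the law only through $\xi$.*

**Proof** – By (3) and the almost everywhere continuity of $\mathsf v$, the variable $V$ converges almost surely to the same function $V_\infty$ of the $Y_i$. Passing to the limit in Proposition 2 shows that $V_\infty$ is uniform and independent of $(Y_i)_{i\in I}$.

This vector has a density, so $\widetilde B_n\to\psi((Y_i)_{i\in I},V_\infty)$ almost surely. By translation equivariance, the set where $\psi=q_\xi$ meets each line of direction $(1,\dots,1,0)$ in at most one point. It is therefore a null set, and the probabilities converge. $\square$

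The last argument also shows that $\mathbb P(B_n=Q(\beta))=0$ under GP laws.

### 4.2 Proofs of main results

#### 4.2.1 Proof of Theorem 1

For $j=7$ and $n\ge10$, the density in (6) satisfies the assumptions of Lemma 4. Apply the lemma with $\alpha_0=\alpha$. Put $V=\mathsf v(X_{(3)},\dots,X_{(7)})$, and let $Z_p$ be the quantile of order $V$ of $\nu_p(S,\cdot)$. On the null set where $V\in\{0,1\}$, put $Z_p=0$. Define

$$L_n=X_{(7)}+(X_{(3)}-X_{(7)})Z_{p_L},\qquad R_n=X_{(7)}+(X_{(3)}-X_{(7)})Z_{p_R}.$$

These bounds are finite and equivariant, and $L_n\le R_n$. By Proposition 2, $V$ is uniform and independent of $(X_{(1)},X_{(2)},X_{(3)},X_{(7)})$. Lemma 4 i) then proves part i).

If $n\beta_n\to c$, the densities converge to $f_{7,c}$. For large $n$, choose the measures as in Lemma 4 iii). Their quantile functions then converge regularly, so Lemma 5 applies. The normalized bounds have finite limits. The limiting coverage probabilities equal those under a GP law with the same index, which are nominal by part i). $\square$

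#### 4.2.2 Proof of Theorem 2

We construct a randomized interval from $k$ order statistics, and remove the randomization at the end. Put $\tau=\delta/4$ and $\varepsilon=\tau\min(\alpha,\gamma)/8$. The *basic bound of order $p$* is the bound of Lemma 4, with $\alpha_0=\alpha/2$.

*Step 1: local rules.* Fix $\xi_0\in K$. By (a), the variables $L_{\xi_0}-Y_1$ and $R_{\xi_0}-Y_1$ are limits in probability of continuous functions of finitely many spacings. The unit of scale can be recovered from the spacings, since almost surely

$$\frac{Y_j-Y_{2j}}{g_{\xi_0}(-\ln j)-g_{\xi_0}(-\ln2j)}\to1 .$$

So, for large $j$, the two oracle bounds can be approximated in probability, as closely as we wish, by

$$Y_j+(Y_1-Y_j)\,\ell_\bullet(u),\qquad u_i=\frac{Y_i-Y_j}{Y_1-Y_j},\quad 1<i<j. \tag{12}$$

Here $\ell_L\le\ell_R$. After a modification on a set of small probability, both functions are continuous on $[0,1]^{j-2}$.

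We randomize (12) so that its coverage belongs to $\mathcal M$. Define a homeomorphism $\mathsf t:\mathbb R\to(0,1)$ by

$$\mathsf t(z)=\frac1{3(1-z)}\ \ (z\le0),\qquad \mathsf t(z)=\frac{1+z}3\ \ (0\le z\le1),\qquad \mathsf t(z)=1-\frac1{3z}\ \ (z\ge1).$$

Draw independent variables $u_i^*$ with $Nu_i^*$ binomial of parameters $N$ and $u_i$. Draw also one sample of $N$ uniform variables. Replace $\ell_\bullet(u)$ by the image under $\mathsf t^{-1}$ of the $\lceil N\mathsf t(\ell_\bullet(u^*))\rceil$-th smallest of these uniform variables. The two bounds remain ordered. As $N\to\infty$, they converge in probability to $\ell_\bullet(u)$, uniformly in $u$.

Apply this rule to the points $g_\xi(x_i)$ of a configuration, where the quantile is $0$. Let $z$ be the position of $0$ after the normalization that sends the $j$-th point to $0$ and the first point to $1$. The conditional probability that a bound exceeds $0$ is a polynomial in $u$ and $\mathsf t(z)$.

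By (8), on each of the cones $\{x_j>0\}$, $\{x_1>0>x_j\}$ and $\{x_1<0\}$, this probability is a polynomial in ratios $\rho_{\pm\xi}(b,b')$ with $b'\le|x|$. By (9), Lemma 2 applies with a constant $M$. Thus the probability $G_\bullet(\xi)$ that the bound exceeds the quantile belongs to $\mathcal M$. It is continuous in the density $f$, from some norm $[\,\cdot\,]_{N'}$ to $\|\cdot\|$. Write $G^\infty_\bullet$ for its value when $f=f_{j,c}$, which is the case of the points $Y_i$.

By (c), we can take the approximations so accurate that two properties hold at $\xi=\xi_0$. First, $|G^\infty_\bullet(\xi)-p_\bullet|<\varepsilon$. Second, the sum of the distances between the randomized bounds and the oracle bounds is less than $\varepsilon$, except with probability less than $\varepsilon$. By (b), both properties persist on an open interval around $\xi_0$.

Cover $K$ by finitely many such bounded intervals $I_i$, with no point lying in more than two of them. Let $G_{i,\bullet}$ be the corresponding functions.

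*Step 2: selection of a rule.* The average of $S_1,\dots,S_m$ has mean $\xi$ and variance at most $C(1+\xi^2)/m$. Evaluate at this average a continuous partition of unity on a neighborhood of $K$, with compact supports in the $I_i$. Multiply the result by a wide cutoff in each variable.

By Chebyshev's inequality, for large $m$ this gives continuous, compactly supported functions $\zeta_i\ge0$ on $\mathbb R^m$ with $\sum_i\zeta_i\le1$. Their means $z_i(\xi)$ satisfy

$$\sum_{i:\,\xi\notin I_i}z_i(\xi)<\varepsilon\quad(\xi\in\mathbb R),\qquad \sum_iz_i(\xi)>1-\varepsilon/2\quad(\xi\in K).$$

With the notation of the proof of Lemma 4, let $\chi=\sum_{l\le l_0}\chi_l$ and $\pi(\xi)=\mathbb E\chi(S)$. Take $l_0$ so large that $\pi>1-\varepsilon/2$ on $K$.

Use rule $i$ with probability $\zeta_i(S_1,\dots,S_m)\chi(S_{m+1})$. Otherwise, use the basic bounds of orders $p_L$ and $p_R$. If the copies of $S$ are independent of the configuration, each bound exceeds the quantile with probability $p_\bullet+e_\bullet(\xi)$, where

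$$e_\bullet=\sum_iz_i\,\pi\,(G_{i,\bullet}-p_\bullet).$$

Let $e^\infty_\bullet$ be this function for the limiting densities. Then $\sup_{\mathbb R}|e_\bullet^\infty|\le2\varepsilon$.

By (5) and (10), $\pi(G^\infty_{i,\bullet}-p_\bullet)$ has finite norm for the weight $(1+r)^{-1/2}$. By Lemma 1, it has an estimator that vanishes at infinity. The same is then true of $e^\infty_\bullet$. Lemma 3 now gives estimators of $e_L^\infty$ and $e_R^\infty$ bounded by $3\varepsilon$. They use some number $m'>m$ of copies of $S$, and $m'$ does not depend on $k$ or $n$.

*Step 3: independent copies of $S$.* Put the $k-1$ excesses over $X_{(k)}$ in random order. Under a GP law they are, up to a common factor, $g_\xi(A_1),\dots,g_\xi(A_{k-1})$. The $A_i$ are independent standard exponentials, independent of $U_k$.

Reserve the first $2m'$ excesses. Taken in pairs, they give independent copies $S_1,\dots,S_{m'}$. These copies are independent of $X_{(k)}$ and of the remaining $k'=k-1-2m'$ observations. We apply the local rules and the basic bounds to these remaining observations.

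The $j$ largest of them form a configuration. Its last coordinate is

$$(A_{(j)}-\ln k')+\ln(k'\beta_n/U_k),$$

where $A_{(j)}$ is the $j$-th largest of $k'$ standard exponentials. The two terms are independent.

As $k\to\infty$, the density of the first term converges to $f_{j,1}$ in every norm $[\,\cdot\,]_N$. The second term converges in law to $\ln(k'c/T_k)$ as $n\to\infty$, and this variable tends to $\ln c$ as $k\to\infty$. In both limits the exponential moments of order $\pm2$ stay bounded. Translation is continuous for $[\,\cdot\,]_N$ and has norm at most $e^{|t|}$. Hence the density of the sum converges in that norm as $n\to\infty$, and its limit converges to $f_{j,c}$ as $k\to\infty$.

Fix $k$ large. For all large $n$, Lemma 4 iii) applies to the basic bounds. Moreover, by Step 1 and Lemma 1, $e_\bullet-e^\infty_\bullet$ has an estimator bounded by $\varepsilon$, which converges uniformly as $n\to\infty$. Adding the estimator of Step 2, we obtain an estimator $\widehat e_\bullet$ of $e_\bullet$ with $|\widehat e_\bullet|\le4\varepsilon$.

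We also take $k$ so large that, except with probability less than $\varepsilon$, no reserved observation is among the $j$ largest, for any value of $j$ in use.

*Step 4: exactness.* With probability $1-\tau$, follow Step 2. With probability $\tau$, use the basic bounds of orders

$$p_\bullet-\frac{1-\tau}{\tau}\,\widehat e_\bullet .$$

By the choice of $\varepsilon$, these two orders lie in $[\alpha/2,1-\alpha/2]$ and are correctly ordered. They are independent of the configuration. So, for every real $\xi$, each bound exceeds $Q(\beta_n)$ with probability

$$(1-\tau)(p_\bullet+e_\bullet)+\tau p_\bullet-(1-\tau)e_\bullet=p_\bullet .$$

All the random draws can be made from finitely many independent uniform variables. We obtain these from the binary digits of $V=\mathsf v(X_{(k)},\dots,X_{(k+4)})$. By Proposition 2, the result is an exact $(k+4)$-interval.

Its bounds converge regularly as $n\to\infty$. As in the proof of Theorem 1, Lemma 5 gives the conclusions of Theorem 1 ii) in every MDA.

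*Step 5: accuracy.* Let $\xi\in K$, and apply the limiting procedure to the points $Y_i$. Its bounds are within $\varepsilon$ of the oracle bounds unless one of the following events occurs.

- The correction of Step 4 is used. This has probability $\tau$.
- No local rule is selected, or the selected rule has $\xi\notin I_i$. This has probability at most $2\varepsilon$.
- A reserved observation is among the $j$ largest. This has probability at most $\varepsilon$.
- One of the at most two rules with $\xi\in I_i$ is inaccurate. This has probability at most $2\varepsilon$.

The total is less than $\delta$. The almost sure convergence in Lemma 5 gives (4).

Under a GP law, $\widetilde X_{(i)}=g_\xi(y)+e^{\xi y}Y_i$ with $y=\ln(T_{n+1}/n)$. This is an affine map, and it tends to the identity uniformly for $\xi\in K$. The local rules and their selection are equivariant and do not depend on $n$. The oracle bounds are tight on $K$ by (b). Hence (4) is uniform over these laws. $\square$

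We shall use the following diagonal argument. Apply Theorem 2 with $\delta=1/m$ and compact sets $K_m$ exhausting $\Xi$. Pass from stage $m$ to stage $m+1$ so slowly that at most $k_n$ order statistics are used and the probability in (4) is at most $2/m$ on $K_m$. This gives exact $k_n$-intervals that converge in probability to the oracle bounds under every GP law with $\xi\in\Xi$.

#### 4.2.3 Proof of Corollary 1

Put $\xi_+=\max(\xi,0)$. For a law on $(0,\infty)$ we have $a(n)/Q(1/n)\to\xi_+$ [10, Lemma 1.2.9]. Also $n\mathbf a_{n,\bullet}\to b_\bullet$. By (3), the normalized bound $t_{n,\bullet}X_{(i_\bullet)}$ converges to

$$Y_{i_\bullet}+\{q_\xi-g_\xi(-\ln b_\bullet)\}\,(b_\bullet/T_{i_\bullet})^{\xi_+}.$$

For $\xi>0$ this limit equals $g_\xi(\ln\{b_\bullet/(cT_{i_\bullet})\})$. For every $\xi$, it exceeds $q_\xi$ exactly when $T_{i_\bullet}<b_\bullet$, which gives (c). The two limits are ordered because $i_L\ge i_R$ and $b_L\le b_R$. Condition (b) is clear. Condition (a) is clear for $\xi\le0$. For $\xi>0$ it follows from $T_i^{-\xi}=\xi\sum_{l\ge i}(Y_l-Y_{l+1})$.

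These limits thus form an oracle interval on $\mathbb R$. Let $[L_n,R_n]$ be given by the diagonal argument. Put $\widehat t_{n,L}=L_n/X_{(i_L)}$ and $\widehat t_{n,R}=R_n/X_{(i_R)}$. The stated rate follows because $t_{n,\bullet}X_{(i_\bullet)}/Q(1/n)$ has a positive limit. $\square$

#### 4.2.4 Proof of Corollary 2

Let $\xi<-1/2$, $\lambda=-1/\xi$ and $D_i=T_i^{-\xi}$, so that $Y_i=\lambda(1-D_i)$. Let $\Pi_j$ be the conditional law of $D_1$ given the first $j-1$ spacings. Its density at $D_1+u$, for $u>-D_1$, is proportional to $e^{\Lambda_j(u)}$, where

$$\Lambda_j(u)=(\lambda-1)\sum_{i\le j}\ln(1+u/D_i)-\{(D_j+u)^\lambda-D_j^\lambda\}.$$

For $u$ in a bounded set and $l\ge j$ large, Taylor's formula gives

$$\Lambda_l(u)-\Lambda_j(u)=(\lambda-1)u\Big(\sum_{j<i\le l}T_i^\xi-\int_{T_j}^{T_l}t^\xi dt\Big)+O\Big(T_j^{1+2\xi}+\sum_{i>j}T_i^{2\xi}\Big).$$

The first bracket is a compensated Poisson integral. By Doob's inequality, the conditional second moment of its supremum over $l$ is at most $4\int_{T_j}^\infty t^{2\xi}dt$. So the whole expression tends to $0$ in probability as $j\to\infty$. The convergence is uniform in $l$ and $u$, and locally uniform in $\xi$.

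In addition, $\mathbb E\,\Pi_j((M,\infty))=\mathbb P(D_1>M)$ for all $j$ and $M$. It follows that $\Pi_j$ converges in total variation, in probability and locally uniformly in $\xi$, to a law $\Pi_\infty$ with a positive density on $(0,\infty)$. By martingale convergence, $\Pi_\infty$ is the conditional law of $D_1$ given all the spacings. Each $\Pi_j$ is continuous in $\xi$. Hence $\Pi_\infty$ and its quantiles are continuous in probability.

Define $L_\xi-Y_1$ and $R_\xi-Y_1$ as the conditional quantiles of $q_\xi-Y_1$ given all the spacings, of orders $p_L$ and $p_R$. This is an oracle interval on $(-\infty,-1/2)$, and $L_\xi<R_\xi$.

Now let $l=\lfloor n/2\rfloor$. In the unit $\sigma\lambda T_{n+1}^\xi$, the distances from the observations to the right endpoint are exactly the $D_i$. The logarithm of Pitman's posterior density is obtained from $\Lambda_l(u)$ by replacing the term $-d$, where $d=(D_l+u)^\lambda-D_l^\lambda$, by

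$$(n-l)\ln\Big(1-\frac{d}{T_{n+1}-T_l}\Big).$$

For bounded $u$ we have $d=O_{\mathbb P}(n^{1+\xi})$. The replacement therefore changes $\Lambda_l$ by $O_{\mathbb P}(n^{1/2+\xi})=o_{\mathbb P}(1)$.

Pitman's posterior is also the conditional law given the observed spacings, so the same tightness argument applies to it. Thus it converges to $\Pi_\infty$ in total variation, in probability. We conclude that $\widetilde L_n^*\to L_\xi$ and $\widetilde R_n^*\to R_\xi$ in probability.

For $\xi>-1/2$ we have $Y_j-g_\xi(-\ln j)=O_{\mathbb P}(j^{-\xi-1/2})\to0$. So $Y_1$, and hence $T_1$, is a function of the spacings. For every $\varepsilon>0$, the variables

$$q_\xi+\varepsilon\{-\ln(1-p_\bullet)-T_1\}$$

then form an oracle interval on $(-1/2,\infty)$, whose length is a constant multiple of $\varepsilon$.

Apply the diagonal argument on $\Xi=\mathbb R\setminus\{-1/2\}$. Use the first oracle below $-1/2$. Above $-1/2$, use the second oracle with $\varepsilon=1/m$ at stage $m$. This proves both parts. $\square$
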